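# Skipping Iterations of the Alternating Step Method on Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternating step method, a form of the alternating direction method of multipliers, is known to be slow on network flow problems with linear costs. This paper asks whether its iterations can be skipped. For the unrelaxed method with a fixed rational penalty and integer data, the answer depends on the capacities and not on the costs. With $n$ arcs and capacities at most $U$, a ratio test reproduces the whole trajectory, including its limit, to accuracy $\epsilon$ in a number of steps polynomial in $n$, $U$ and $\log(1/\epsilon)$. This covers assignment problems. With capacities written in binary, approximating the limit is PSPACE-complete, even for maximum flow problems. If the trajectory need not be preserved, one cycle step and one cut step per iteration make the residual converge linearly at a rate depending only on $n$.

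## 1. Introduction

Take a feasible minimum cost flow problem

$$\text{minimize } c^\top x\quad\text{subject to } Ax=b,\quad 0\le x\le u, \tag{1}$$

where $u>0$ is finite and $A$ is the $m\times n$ node-arc incidence matrix of a connected directed graph without loops. Parallel arcs are allowed. Let $D$ be the diagonal matrix of node degrees $d(i)$, let $r(x)=b-Ax$, and let $U=\max_j u_j$. Eckstein's *alternating step method* [7, (18)], with relaxation factors equal to 1, is then

$$\begin{aligned}x^{k+1}&=\operatorname{proj}_{[0,u]}\Big(x^k+\tfrac12A^\top D^{-1}r(x^k)-\tfrac1{2\lambda}(c-A^\top\pi^k)\Big)\\ \pi^{k+1}&=\pi^k+\lambda D^{-1}r(x^{k+1}),\end{aligned}\tag{2}$$

where $\lambda>0$. The flows $x^k$ and prices $\pi^k$ converge to primal and dual optima [7, Theorem 2], and do so linearly [8]. Nevertheless, [7] reports very slow progress on most of the linear-cost networks tested. One arc is enough to see a delay: if it has cost $C$ and must carry one unit, then from a zero start $x^k=0$ for all $k\le C/(2\lambda)$.

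In this example the iterates move along a line, and one could jump to its end. Is that always so? Can one find where (2) will be after any number of iterations, and which optimum it will select, without performing them?

The method is a diagonally preconditioned primal-dual hybrid gradient method [16]. Phases of nearly constant motion in such methods were described by Boley [2] and by Liu and Lu [14]. Line searches and extrapolations have been proposed [10, 17], without polynomial bounds. The bounds for restarted methods depend on a sharpness constant [1], and for totally unimodular matrices they grow polynomially with the magnitudes of the data, costs included [12]. Cole, Hertrich, Tao and Végh [6] obtain polylogarithmic dependence on the data with a different first order algorithm. On the negative side, prediction problems are PSPACE-hard for the simplex method [9] and for online gradient descent [5]. None of these works decides the question for (2).

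Section 3 of this paper gives a positive answer for integer data, fixed rational $\lambda$, and small capacities. A long step method follows the trajectory to any accuracy in a number of steps that does not depend on $c$.

Section 4 shows that the restriction on capacities cannot be dropped unless P = PSPACE. The hard instances have a single nonzero cost, equal to $-1$.

Section 5 gives up fidelity to the trajectory, and obtains a linear rate for the residual that is independent of $b$, $c$, $u$ and $\lambda$. Section 6 concludes.

## 2. The Method as a Proximal Iteration

We write $|\cdot|$ for the Euclidean norm, $A_j$ for column $j$ of $A$, and $N(x)$ for the normal cone at $x$ to the relevant box.

If $\lambda=\lambda_1/\lambda_2$, then $(\lambda_1x^k,\lambda_2\pi^k)$ obeys (2) with penalty 1 and data $(\lambda_1b,\lambda_2c,\lambda_1u)$. We therefore take $\lambda=1$. For other rational $\lambda$, the bounds for integer data hold with $U$ multiplied by the numerator of $\lambda$.

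Let $Q=2I-A^\top D^{-1}A$. The Cauchy-Schwarz inequality at each node gives $0\preceq Q\preceq2I$. On *states* $w=(x,\pi)$, use the seminorm $\|w\|^2=x^\top Qx+\pi^\top D\pi$ and its bilinear form $\langle\cdot,\cdot\rangle$. Since $\sum_i d(i)=2n$,

$$|\pi|_\infty^2\le\|w\|^2\le2n\big(|x|_\infty^2+|\pi|_\infty^2\big),\qquad |D^{-1}Ax|_\infty\le|x|_\infty,\qquad |Qx|_\infty\le4|x|_\infty. \tag{3}$$

Let $Tw=(x^+,\pi^+)$ be the result of one *ordinary step* (2). Then $x^+$ is the projection onto the box of

$$p(w)=\tfrac12\big(Qx+A^\top\pi+A^\top D^{-1}b-c\big).$$

Call $\Delta(w)=Tw-w=(\xi,\delta)$ the *displacement*. The step is characterized by

$$r(x^+)=D\delta,\qquad \nu:=A^\top\pi^+-c-Q\xi\in N(x^+), \tag{4}$$

because the first relation makes $\nu=2(p(w)-x^+)$. The fixed points of $T$ are thus the optimal primal-dual pairs. The following lemma is the known proximal interpretation of such methods [11, 16]. It holds for any box and any $b$.

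**Lemma 1.** For all states $w,w'$,

(a) $\|Tw-Tw'\|^2+\|\Delta(w)-\Delta(w')\|^2\le\|w-w'\|^2$;

(b) $|p(w)-p(w')|\le\|w-w'\|$, and so the flows of $Tw$ and $Tw'$ differ by at most $\|w-w'\|$.

**Proof.** Monotonicity of $N$ and (4) give $\langle\Delta(w)-\Delta(w'),Tw-Tw'\rangle\le0$, which is (a). For (b), the matrix $[\,Q^{1/2}\ \ A^\top D^{-1/2}\,]$ has norm $\sqrt2$. ■

In particular, successive displacements satisfy

$$\|\Delta^{t+1}\|^2+\|\Delta^{t+1}-\Delta^t\|^2\le\|\Delta^t\|^2,\qquad A\xi^{t+1}=-D(\delta^{t+1}-\delta^t). \tag{5}$$

We always start with $0\le x^0\le u$. Feasibility of (1) and (3) then give $|\xi^0|_\infty,|\delta^0|_\infty\le U$, so $\|\Delta^0\|^2\le4nU^2$.

## 3. Small Capacities: a Long Step Method

In this section $b$, $c$ and $u$ are integral. Let $\mathbb F$ be the set of fractions with denominator at most $2n$. Given $v\in\mathbb F^m$, call arc $j$ *crossing* if $A_j^\top v\ne0$. In that case $|A_j^\top v|\ge1/(4n^2)$. Put

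$$\eta_0=\frac1{160n^3},\qquad \eta_1=\frac1{16n^2}.$$

A state $w$ is *$\eta$-steady with drift* $v\in\mathbb F^m$ if

$$|\xi|_\infty\le\eta,\qquad|\delta-v|_\infty\le\eta,\qquad x_j^+\in\{0,u_j\}\ \text{ for every crossing arc } j.$$

For $\eta\le\eta_1$ the drift is unique, and is found by rounding $\delta$.

Given such a state, let $\tilde T$ be the alternating step map of the problem in which the crossing arcs are fixed at $x_j^+$ and $b$ is replaced by $b-Dv$. This map commutes with translations along $(0,v)$. Moreover, $Tw'=\tilde Tw'+(0,v)$ whenever $Tw'$ agrees with $x^+$ on the crossing arcs.

**Lemma 2.** If $w$ is $\eta$-steady with $\eta\le\eta_1$, then $\tilde T$ has a fixed point $\bar w$ with $\|w-\bar w\|\le8n^{3/2}\eta$. If also $v=0$, then some feasible flow of (1) agrees with $x^+$ wherever $x^+$ is at a bound, and every such flow is optimal.

**Proof.** Let $F$ be the set of arcs with $0<x_j^+<u_j$. Minimize $|b-Dv-Ay|_1$ over $y$ in the box with $y=x^+$ off $F$. This problem separates over the components of the spanning subgraph with arc set $F$. On each component $v$ is constant, with some denominator $q\le2n$, so total unimodularity makes the minimum a multiple of $1/q$. The minimum is also at most $|D(\delta-v)|_1\le2n\eta<1/q$, so it is zero.

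Let $\bar x$ be a minimizer. Decompose $\bar x-x^+$ conformally into paths and cycles, and discard the cycles. The paths carry $\frac12|D(\delta-v)|_1$ in total, so we may assume $|\bar x-x^+|_\infty\le n\eta$.

Next, $A^\top\bar\pi-c\in N(x^+)$ is a system of difference constraints with integer right-hand sides. By (3) and (4), $\pi^+$ violates each by at most $4\eta$. Take the slacks at $\pi^+$ as arc lengths in the residual graph of $x^+$. A simple cycle has integer length at least $-4m\eta>-1$, so there is no negative cycle. Add to each $\pi_i^+$ the least length of a path, possibly empty, starting at $i$. This gives a solution $\bar\pi$ with $|\bar\pi-\pi^+|_\infty\le4n\eta$.

Since $N(x^+)\subseteq N(\bar x)$, both $(\bar x,\bar\pi)$ and $\bar w=(\bar x,\bar\pi-v)$ are fixed by $\tilde T$. By (3), $\|w-\bar w\|^2\le2n(4+25)n^2\eta^2$. When $v=0$, the prices $\bar\pi$ certify the last assertion. ■

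Call an ordinary step *quiet* if $|\xi|_\infty\le\eta_0$, and *loud* otherwise. Fix a tolerance $0<\theta\le1/(160n^4)$.

**Lemma 3.** A run of consecutive quiet steps, none starting from a $\theta$-steady state, has length $O(n^3\log(1/\theta))$.

**Proof.** Let steps $t-1$, $t$ and $t+1$ be quiet, and let $\nu^t\in N(x^{t+1})$ be as in (4). We have

$$\nu^t-\nu^{t-1}=A^\top\delta^t-Q(\xi^t-\xi^{t-1}), \tag{6}$$

and $|\delta^{t+1}-\delta^t|_\infty\le\eta_0$ by (5). Thus both $\nu^t-\nu^{t-1}$ and $\nu^{t+1}-\nu^t$ are within $10\eta_0$ of $A^\top\delta^t$ in each component.

Suppose $|A_j^\top\delta^t|>10\eta_0$. Then $\nu_j^{t-1},\nu_j^t,\nu_j^{t+1}$ are strictly monotone. If the middle term vanished, $x_j^t$ and $x_j^{t+2}$ would be at opposite bounds, which quietness forbids. Hence $x_j^{t+1}$ is at a bound.

Delete all such arcs, and let $S$ be a component of what remains. The degree-weighted mean of $\delta^t$ on $S$ is

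$$\sum_{i\in S}r_i(x^{t+1})\Big/\sum_{i\in S}d(i).$$

The numerator is an integer, so the mean belongs to $\mathbb F$. Also, $\delta^t$ varies by at most $10n\eta_0=\eta_1$ on $S$. Therefore $w^t$ is $\eta_1$-steady.

Consecutive drifts differ by at most $2\eta_1+\eta_0<1/(4n^2)$, so they are equal. The flows on the crossing arcs are also unchanged. Apart from its first and last steps, then, the run has a single map $\tilde T$.

Let $\rho_t$ be the distance from $w^t$ to the fixed points of $\tilde T$, and let $g_t=\|\Delta^t-(0,v)\|$. Lemma 1 for $\tilde T$ gives

$$\rho_{t+1}^2+g_t^2\le\rho_t^2,\qquad g_{t+1}\le g_t,\qquad|\xi^{t+1}|\le g_t.$$

So $w^{t+1}$ is $\min\{g_t,\eta_1\}$-steady, and Lemma 2 gives $\rho_{t+1}\le8n^{3/2}g_t$. It follows that

$$\rho_{t+1}^2\le\Big(1+\frac1{64n^3}\Big)^{-1}\rho_t^2.$$

Initially $\rho_t\le8n^{3/2}\eta_1<1$, and $w^{t+1}$ is $\theta$-steady once $\rho_t\le\theta$. ■

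Now let $w$ be $\theta$-steady with drift $v$. Let $J$ be the supremum of the integers $s\ge0$ for which $p(w)+\frac s2A^\top v$ projects to $x^+$. This is a ratio test over the crossing arcs. The displacement of $w+s(0,v)$ equals $\Delta(w)$ for $0\le s\le J$.

**Lemma 4.** For all integers $0\le s\le J$,

$$\|T^sw-w-s(0,v)\|\le16n^{3/2}\theta. \tag{7}$$

If $v\ne0$, then $J$ is finite, and one of the first three ordinary steps from $w+J(0,v)$ is loud.

**Proof.** Lemmas 1 and 2 give $\|\tilde T^sw-w\|\le16n^{3/2}\theta<1/(8n^2)$ for all $s$. For (7), it is enough to show $T^sw=\tilde T^sw+s(0,v)$. This holds for $s=0,1$. Suppose it holds for some $1\le s\le J-1$.

For a crossing arc, the numbers $p_j(w+s'(0,v))$, $s'=0,\dots,J$, lie in the half-line that projects to $x_j^+$. They are spaced at least $1/(8n^2)$ apart, so the one with $s'=s$ is at least that far from the endpoint. By Lemma 1(b), $p_j(T^sw)$ lies in the same half-line. The identity follows for $s+1$.

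If $J=\infty$, then $x^+$ maximizes $v^\top Ay$ over the box, so feasibility gives $v^\top r(x^+)\le0$. But $\bar x$ agrees with $x^+$ on the crossing arcs, so $v^\top r(x^+)=v^\top r(\bar x)=v^\top Dv$. Hence $v=0$.

Finally, let $w'=w+J(0,v)$ and let arc $j$ limit the ratio test. Say $A_j^\top v>0$, the other case being symmetric. Then $x_j^+=0$ and $p_j(w')>-\frac12A_j^\top v$. If all three steps are quiet, (3) and (5) give

$$p_j(T^2w')\ge p_j(w')+A_j^\top v-7\eta_0>\frac1{8n^2}-7\eta_0>2\eta_0.$$

The flow on $j$ then rises from $0$ to more than $2\eta_0$ during the second and third steps, a contradiction. ■

The *long step method* is the following procedure, in which $k$ counts the iterations of (2) accounted for.

> $w:=w^0$; $k:=0$;
>
> **while** $w$ is not $\theta$-steady with drift $0$:
>
> &emsp;**if** $w$ is $\theta$-steady with drift $v\ne0$ **then** $w:=T^3(w+J(0,v))$; $k:=k+J+3$;
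>
> &emsp;**else** $w:=Tw$; $k:=k+1$.

It defines a state $\tilde w^k$ for every $k\ge0$. During a jump from $w$ we use the states $w+s(0,v)$, and after termination we keep the final state.

**Lemma 5.** The long step method takes at most $L=29nU^4\eta_0^{-4}$ loud steps.

**Proof.** Number the ordinary steps actually taken by $t$, and consider any finite initial portion of them. A jump changes neither the flow nor the displacement, so (5) still holds. For $t\ge1$, the identity $2I=Q+A^\top D^{-1}A$ gives

$$2|\xi^{t+1}-\xi^t|^2=\big\|(\xi^{t+1}-\xi^t,\ \delta^{t+1}-2\delta^t+\delta^{t-1})\big\|^2.$$

The right sides sum to at most $4\|\Delta^0\|^2\le16nU^2$. Including the term $t=0$, we obtain $\sum_t|\xi^{t+1}-\xi^t|^2\le12nU^2$.

Fix an arc, and put $Y_j=\sum_t(\xi_j^t)^4$ and $G_j=\sum_t(\xi_j^{t+1}-\xi_j^t)^2$. The $\xi_j^t$ are the increments of $x_j^t-U/2$, which is at most $U/2$ in absolute value. Sum by parts and use $|a^3-a'^3|\le\frac32|a-a'|(a^2+a'^2)$. This gives

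$$Y_j\le U^4+\tfrac32U\sqrt{G_jY_j},\qquad\text{hence}\qquad Y_j\le2U^4+\tfrac94U^2G_j.$$

Thus $\sum_jY_j\le29nU^4$, and each loud step contributes more than $\eta_0^4$. ■

**Theorem 1.** Let (1) have integer data, let $\lambda=1$, and let $0<\epsilon\le1$. With $\theta=\epsilon/(160n^4(L+1))$, the long step method terminates after

$$O\big(n^{16}U^4\log(2nU/\epsilon)\big)$$

ordinary steps and ratio tests, whatever $c$ and $\pi^0$ may be. The iterates of (2) satisfy $|w^k-\tilde w^k|_\infty\le\epsilon$ for all $k$, so the final state is within $\epsilon$ of their limit. For $w^0=0$ and rational $\epsilon$, the running time is polynomial in $U$ and the length of the input.

**Proof.** By Lemmas 4 and 5 there are at most $L$ jumps. Remove the loud steps and the three steps after each jump. At most $4L+1$ runs remain, and Lemma 3 applies to each. This gives the step count.

By Lemma 1(a), an ordinary step does not increase $\|w^k-\tilde w^k\|$. By (7), each jump increases it by at most $16n^{3/2}\theta$, and so does the whole period after termination. It therefore never exceeds $\epsilon/10$, which bounds the price error. The flow of $T\tilde w^k$ is within $\theta$ of $\tilde x^{k+1}$ in each component, so Lemma 1(b) bounds the flow error.

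Each step adds $O(n\log 2n)$ bits to a common denominator. Magnitudes are controlled by $\|w^k-w^*\|\le\|w^*\|$, where $w^*$ is an optimal pair with $|\pi^*|_\infty\le n|c|_\infty$. All numbers thus have polynomial length. ■

For assignment problems $U=1$. Any iterate, and the limit, can then be approximated in polynomial time, although (2) itself may need exponentially many iterations.

## 4. Large Capacities: Maximum Flow Problems

By a *maximum flow problem* we mean an instance of (1) with $b=0$, in which one return arc has cost $-1$ and all other arcs have cost $0$. When its capacities are large, (2) stays close to a continuous motion in which arcs act as resistors until they reach a bound. We make this motion evaluate a quantified Boolean formula, a PSPACE-complete task [20].

We use the following case of [3, Theorem 3.1]. If $R$ is symmetric positive definite, $e$ is a vector, and the box contains $0$, then $e-Rf'\in N(f)$ a.e., $f(0)=0$, has a unique Lipschitz solution.

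We also need the classical *stop operator* [4], familiar from elastoplastic networks [18]. For a scalar Lipschitz function $f$ with $f(0)=0$, the output $s=S_h[f]$ is defined by

$$s(0)=0,\qquad f'-s'\in N_{[0,h]}(s)\ \text{ a.e.}$$

Thus $s$ follows the increments of $f$ unless they would take it out of $[0,h]$. The operator satisfies [4]

$$\sup_{[0,t]}\big|S_h[f]-S_h[g]\big|\le2\sup_{[0,t]}|f-g|. \tag{8}$$

A *stop circuit* consists of positive integers $h_0,\dots,h_\ell$ and a rational, strictly lower triangular matrix $\Gamma$. It defines the functions

$$s_0(t)=\min\{t,h_0\},\qquad s_j=S_{h_j}\Big[\sum_{i<j}\Gamma_{ji}s_i\Big],\quad j=1,\dots,\ell,$$

all of which are constant for $t\ge h_0$.

**Lemma 6.** From a quantified Boolean formula one can construct, in polynomial time, a stop circuit with $h_\ell=1$ such that $s_\ell(h_0)=1$ if the formula is true, and $s_\ell(h_0)=0$ otherwise.

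**Proof.** Write the formula as $\mathsf Q_k\omega_k\cdots\mathsf Q_1\omega_1\,(C_0\wedge\dots\wedge C_{\mu-1})$, where no clause is a tautology. Let $q$ be the least power of two exceeding $\mu+k$, and put $h_0=2^{k+1}q$. Call a function on $[0,h_0]$ *available* if it is a linear combination of the stops built so far. Initially $t$ is available.

*Waves.* Let $Z_H(t)$ be the distance from $t$ to $2H\mathbb Z$. Comparing slopes shows that

$$Z_H=2S_H[Z_{3H}]-2S_{2H}[Z_{3H}]+Z_{3H}.$$

Since $Z_H(t)=t$ on $[0,h_0]$ when $H\ge h_0$, any $Z_H$ with $H$ a positive integer can be made available with $O(\log h_0)$ stops.

*Pulses.* Call $[2\tau,2\tau+2]$ *slot* $\tau$. Represent a 0-1 sequence $a$ by the function $\hat a$ equal to $a_\tau Z_1$ on slot $\tau$. The sequence of all ones is represented by $Z_1$.

Let $H=2^{i+1}$. The function $(Z_H-t)/2$ is constant on slots where the digit of $2^i$ in $\tau$ is 0, and has slope $-1$ on the others. Hence $S_1[\hat a+(Z_H-t)/2]$ keeps exactly the pulses of $a$ in slots of the first kind. Subtracting it from $\hat a$ keeps the others. We can therefore produce pulses in exactly those slots whose binary digits match any prescribed partial pattern.

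*Memory.* Let $g$ and $a$ be 0-1 sequences with disjoint supports, and put $f=\hat g-\hat a$. A pulse of $a$ leaves $S_1[f]$ at 1, and a pulse of $g$ leaves it at 0. The function $f-S_1[f]$ is constant on the second half of every slot. On the first half it has slope 1 if $g$ pulses while $S_1[f]$ starts at 1, and nonpositive slope otherwise. Also, $(t-Z_1)/2$ has slope 0 on first halves and slope 1 on second halves. Consequently

$$S_1\big[f-S_1[f]-(t-Z_1)/2\big]$$

represents a sequence $\Phi(g,a)$. It keeps a pulse of $g$ exactly when $a$ has pulsed since the preceding pulse of $g$, or since time 0 if there was none.

*Evaluation.* Write $\tau=q\omega+\sigma$ with $0\le\sigma<q$. Read the binary digits of $\omega$, lowest first, as $\omega_1,\dots,\omega_k$. Let $z$ pulse when $\sigma<\mu$ and $\omega$ falsifies $C_\sigma$. For $0\le i\le k$, let $g_i$ pulse when $\sigma=\mu+i$ and $\omega_1=\dots=\omega_i=1$. Each $g_i$ is a digit pattern, and $z$ is a sum of $\mu$ of them. Define

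$$y_0=g_0-\Phi(g_0,z),\qquad y_i=\begin{cases}\Phi(g_i,y_{i-1}),&\mathsf Q_i=\exists\\ g_i-\Phi(g_i,\,g_{i-1}-y_{i-1}),&\mathsf Q_i=\forall.\end{cases}$$

Each pulse of $g_i$, $i\ge1$, follows exactly two new pulses of $g_{i-1}$, one for each value of $\omega_i$. By induction, $y_i$ keeps a pulse of $g_i$ exactly when the subformula with $i$ quantifiers holds at the current $\omega_{i+1},\dots,\omega_k$. Take $s_\ell=S_1[-\hat y_k]$. ■

We now turn the circuit into a network. Resistors couple arcs symmetrically, whereas $\Gamma$ is triangular. We suppress the feedback by placing the stops at geometrically decreasing scales, as Kawamura [13] does with the layers of a computation in a differential equation.

Let $G\ge2$ be an integer and $\zeta=G^{-z}$, with $G$ and the integer $z$ chosen below. The letter $C$ denotes varying bounds of the form $G^{\mathrm{poly}}$, where the polynomial is in the length of the formula and does not depend on $z$.

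For $j=0,\dots,\ell$, take nodes $\alpha_j,\beta_j$ and a *special arc* $j$ from $\alpha_j$ to $\beta_j$. Arc 0 is the return arc. Let $B$ be the incidence matrix of the special arcs. Join every two nodes having different indices by a resistor, with these base conductances:

- $G$, if both indices are nonzero;
- $Gj$, between $\beta_0$ and each of $\alpha_j,\beta_j$;
- $G(\ell+1-j)$, between $\alpha_0$ and each of $\alpha_j,\beta_j$.

Let $\mathcal L_0$ be the Laplacian of the resistors, and put $M=B^\top\mathcal L_0^+B$, where $\mathcal L_0^+$ is the pseudoinverse. Exchanging $\alpha_j$ and $\beta_j$ is a symmetry for each $j\ge1$. Hence $M$ is diagonal, and $1/C\le M_{jj}\le C$.

For a unit current from $\beta_0$ to $\alpha_0$, the node equations give the potentials

$$0\ \text{ at }\alpha_0,\qquad M_{00}\,\frac{\ell+j}{3\ell+1}\ \text{ at }\alpha_j,\beta_j\ \ (j\ge1),\qquad M_{00}\ \text{ at }\beta_0. \tag{9}$$

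Orient each resistor from higher to lower potential. Without the return arc, the network is acyclic.

The matrix

$$K^0=\big(M-(I+M)\Gamma\big)^{-1}-M^{-1}$$

is strictly lower triangular, with entries bounded by $C$. Let $P$ be the product of the first $G-1$ primes. Let $K$ be the symmetric matrix with zero diagonal in which $K_{ji}$, for $i<j$, is $\zeta^{j-i}K^0_{ji}$ rounded to a nearest multiple of $1/P$.

Choose $z$ polynomially large, so that all the quantities $C\zeta$ below are small. Then choose $G$ polynomially large, so that $P\ge2^{G-1}\ge\zeta^{-\ell-2}$.

Replace $\mathcal L_0$ by $\mathcal L=\mathcal L_0+BKB^\top$. This changes each conductance by $\pm K_{ij}$, leaving a multiple of $1/P$ that is at least $G-1$. By the Chinese remainder theorem, each conductance has the form $a_1+\sum_pa_p/p$, where $p$ runs over the primes dividing $P$, and $a_1\ge0$ and $0\le a_p<p$ are integers. Replace the resistor by $a_1$ parallel arcs and, for each $p$, by $a_p$ directed paths of length $p$. With every new arc regarded as a unit resistor, the conductance is unchanged. The resulting graph has polynomial size.

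Given flows $f$ on the special arcs, let $X(f)$ be the circulation obtained by routing the imbalances electrically through the other arcs. On those arcs $X(f)$ agrees with $A^\top\psi(f)$, for potentials $\psi(f)$ linear in $f$. On the original nodes $\mathcal L\psi=-Bf$, which yields

$$B^\top\psi(f)=-(M^{-1}+K)^{-1}f,\qquad |X(f)|^2=f^\top Rf,\qquad R:=I+(M^{-1}+K)^{-1}. \tag{10}$$

Let $\Lambda$ be a positive integer multiple of $\zeta^{-\ell}$. Give special arc $j$ the capacity $u_j=\Lambda\zeta^jh_j$, and give every other arc the sum of these capacities. With $e_j$ denoting the unit vector of arc $j$, let $f(t)$ solve

$$e_0-2Rf'\in N(f),\qquad f(0)=0. \tag{11}$$

Put $\Lambda'=2\Lambda(1+M_{00})$.

**Lemma 7.** The circulation $X(f(t))$ is feasible for all $t$. For $t\ge\Lambda'(h_0+1)$, one has $f_0(t)=u_0$ and $|f_\ell(t)/u_\ell-s_\ell(h_0)|\le1/8$.

**Proof.** Let $E=\operatorname{diag}(1,\zeta,\dots,\zeta^\ell)$. The entries of $E^{-1}KE-K^0$ are bounded by $C\zeta^2$. By the definition of $K^0$,

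$$E^{-1}RE=(I+M)(I-\Gamma+\Xi),\qquad|\Xi_{ji}|\le C\zeta^2.$$

Write $f(t)=\Lambda E\phi(t/\Lambda')$. Normal cones of boxes are invariant under positive diagonal scaling, so (11) becomes $e_0-(I-\Gamma+\Xi)\phi'\in N(\phi)$ on $\prod_j[0,h_j]$. Equivalently,

$$\phi_j=S_{h_j}\big[\big(te_0+(\Gamma-\Xi)\phi\big)_j\big].$$

Take all suprema over $[0,t]$. Induction on $j$ with (8) gives $\sup|s|_\infty\le Cs_0(t)$ and $\sup|\phi-s|_\infty\le C\zeta^2\sup|\phi|_\infty$. Therefore

$$|\phi(t)-s(t)|_\infty\le C\zeta^2s_0(t). \tag{12}$$

Since $h_0\le C$, this proves the assertion about $f_\ell$. The input to stop 0 exceeds $h_0$ at time $h_0+1$, so $\phi_0$ has reached $h_0$ by then. Once $f_0=u_0$, a constant function solves (11), and $f$ stays constant by uniqueness.

Estimate (12) also gives $f_j\le C\zeta f_0$ for $j\ge1$. By (9) and $|K_{ij}|\le C\zeta$, the potential $\psi(e_0)$ drops by at least $1/C$ along every oriented resistor. The potentials $\psi(e_j)$ vary by at most $C$. Thus $X(f)\ge0$. A unit electrical flow puts at most one unit on any arc, so the upper bounds hold too. ■

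**Theorem 2.** Fix a rational $\lambda>0$, and let $x^\infty$ be the limit of the flows in (2) from $w^0=0$. Given an instance with integer data in binary and an arc $j$, it is PSPACE-hard to distinguish $x_j^\infty\le u_j/4$ from $x_j^\infty\ge3u_j/4$. This holds for maximum flow problems that are acyclic apart from the return arc. For every feasible integer instance, $x^\infty$ can be computed to accuracy $\epsilon$ in space polynomial in the input length and $\log(1/\epsilon)$.

**Proof.** First let $\lambda=1$, and use the network above. Write $X=X(f(t))$ and $\Pi=2\psi(f'(t))$, with $\Pi$ zero at one node. Since $AX'=0$, we have $QX'=2X'$. Then (10) and (11) give

$$A^\top\Pi-c-QX'\in N(X)\quad\text{a.e.} \tag{13}$$

Normal vectors at $f$ are orthogonal to $f'$ almost everywhere, so $2|X'|^2=f_0'\le|X'|$. Hence $|X'|\le\frac12$. The resistor arcs connect all the nodes, so $|\Pi|_\infty\le n$. Also $\|\Delta^k\|^2\le\|\Delta^0\|^2=\frac12$.

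We compare the two motions by an energy estimate of the kind used for implicit time stepping [15]. Let $W(t)=(X,0)$, and let $w(t)$ interpolate the iterates linearly. For almost every $t\in[k,k+1]$, monotonicity of $N$ applied to (4) and (13) gives

$$\langle\Delta^k-W',\ w^{k+1}-(X,\Pi)\rangle\le0.$$

Consequently

$$\frac d{dt}\|w(t)-W(t)\|^2\le2\big\langle\Delta^k-W',\ w(t)-w^{k+1}+(0,\Pi)\big\rangle\le10n^{3/2}.$$

Let $k_1=\lceil\Lambda'(h_0+1)\rceil$. In $W(k_1)$ the return arc is saturated and the prices are zero, so $W(k_1)$ is a fixed point of $T$. Lemma 1 now gives

$$|x^\infty_\ell-f_\ell(k_1)|\le\|w^{k_1}-W(k_1)\|\le\big(10n^{3/2}k_1\big)^{1/2}.$$

The right side grows like $\sqrt\Lambda$, whereas $u_\ell=\Lambda\zeta^\ell$. A value of $\Lambda$ with polynomially many bits makes it at most $u_\ell/8$. Lemmas 6 and 7 complete the reduction. For other $\lambda$, make $\Lambda\zeta^\ell$ divisible by the numerator of $\lambda$, and divide all capacities by $\lambda$.

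For the space bound, scale to $\lambda=1$. Lemma 1 gives $\|\Delta^k\|\le\|w^*\|/\sqrt{k+1}$ for an optimal pair $w^*$ of polynomial length. The state $w^{k+1}$ is $\|\Delta^k\|$-steady with drift 0. By Lemma 2, a number of iterations with polynomially many bits brings it within $\epsilon/4$ of a fixed point. All later flows are then within $\epsilon/2$ of $x^\infty$. By Lemma 1, rounding errors accumulate only additively, so these iterations can be performed in polynomial precision. ■

## 5. Leaving the Trajectory: Cycle and Cut Steps

The jumps of Section 3 preserve the displacement. Other moves have this property without following (2). We use the two moves of the out-of-kilter method (see [19]), and let the displacement select them. The data may now be real.

A *round* consists of an ordinary step, producing $(x^+,\pi^+)$, $(\xi,\delta)$ and $\nu$, followed by two ratio tests.

*Cycle step.* Call a cycle *conforming* if $\xi_j>0$ on its forward arcs and $\xi_j<0$ on its backward arcs. If there are any, choose one that maximizes the least $|\xi_j|$ on the cycle. Starting from $x^+$, push as much flow around it as the bounds permit. Call the resulting flow $x'$.

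*Cut step.* If $\delta\ne0$, sort its components, and let $S$ be the set of nodes above a widest gap. Raise the prices on $S$ by the largest $s\ge0$ for which $\nu+sA^\top1_S\in N(x')$.

If the cycle step moves a positive amount, then $x^+$ is strictly between its bounds on the cycle. So $\nu$ vanishes there, and $\nu\in N(x')$ in all cases.

Since $\sum_id(i)\delta_i=0$, the set $S$ has positive total surplus. If $s$ were infinite, all arcs leaving $S$ would be full and all entering arcs empty, contradicting feasibility. Thus some arc of the cut *blocks* the step, and its component of $\nu$ ends at zero.

The new state $w'$ satisfies (4) with the same $\Delta=(\xi,\delta)$. In other words, $w'=T(w'-\Delta)$, so (5) holds from round to round. The state $w'$ is exactly optimal for supplies $b-D\delta$ and costs $c+Q\xi$, and $\|\Delta\|$ is therefore a natural residual.

**Theorem 3.** For any feasible problem (1) with real data, the displacements of successive rounds satisfy

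$$\|\Delta^{t+n+1}\|^2\le\Big(1+\frac1{180n^4}\Big)^{-1}\|\Delta^t\|^2 .$$

For integer data and $\lambda=1$, a state that is $\eta_1$-steady with drift 0 is reached in $O(n^5\log 2nU)$ rounds. By Lemma 2, it identifies a nonempty face of optimal flows.

**Proof.** Take $t=0$, and let $\eta$ be the largest distance between two of $\Delta^0,\dots,\Delta^{n+1}$. By (5) and the Cauchy-Schwarz inequality,

$$\eta^2\le2n\big(\|\Delta^0\|^2-\|\Delta^{n+1}\|^2\big). \tag{14}$$

We first bound $\xi^1$. By (5), $|D^{-1/2}A\xi^t|\le\eta$ for $t=1,2$. Hence $2|\xi^2-\xi^1|^2\le\eta^2+4\eta^2$. An arc that limits the cycle step of round 1 has $\xi_j^1\xi_j^2\le0$, and so $|\xi_j^1|\le2\eta$.

By the choice of cycle, the arcs with $|\xi_j^1|>2\eta$ contain no conforming cycle. The restriction of $\xi^1$ to them is a sum of path flows. Its node imbalances have total absolute value at most $\sqrt{2n}\,\eta+4n\eta\le6n\eta$. Thus $|\xi^1|_\infty\le3n\eta$.

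Next, let $g$ be the widest gap of $\delta^1$, and suppose $g>6\eta$. Each of the $n+2$ rounds then has a gap of at least $g-2\eta$. If arc $j$ blocks a cut step, $A_j^\top\delta^t$ has the same sign in all these rounds, and magnitude at least $g-4\eta>2\eta$. Say the sign is positive.

No cut step decreases $\nu_j$. Every ordinary step after the first strictly increases it, by (6) and $|Q(\xi^t-\xi^{t-1})|\le\sqrt2\,\eta$. So $\nu_j$ can be zero at the end of only one round, and arc $j$ blocks only once. This is impossible with $n$ arcs and $n+2$ cut steps. Hence $g\le6\eta$, and $|\delta^1|_\infty\le(m-1)g\le6n\eta$.

By (3), $\|\Delta^{n+1}\|^2\le\|\Delta^1\|^2\le90n^3\eta^2$. Combining this with (14) gives the rate. For the last assertion, $\|\Delta^0\|^2\le4nU^2$, and Lemma 1 shows that the state after round $t$ is $\|\Delta^t\|$-steady with drift 0. ■

By the scaling of Section 2, the same rate holds for every $\lambda>0$ in the correspondingly scaled seminorm.

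## 6. Conclusion

Costs and capacities slow the alternating step method in different ways. Large costs cause long price drifts. Their speeds are ratios of a surplus to a sum of degrees, so they have small denominators and can be recognized and skipped. Large capacities cause long flow drifts. These are electrical flows, whose components can differ exponentially in size, and they can carry out any polynomial-space computation.

The exponents in Theorems 1 and 3 have not been optimized, and the bounds do not compete with those of specialized network algorithms. No computational tests were made, and relaxation factors other than 1 were not treated.

## References

[1] Applegate, D., Hinder, O., Lu, H., Lubin, M. (2023), "Faster First-Order Primal-Dual Methods for Linear Programming Using Restarts and Sharpness". *Mathematical Programming* 201:133-184.

[2] Boley, D. (2013), "Local Linear Convergence of the Alternating Direction Method of Multipliers on Quadratic or Linear Programs". *SIAM Journal on Optimization* 23:2183-2207.

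[3] Brezis, H. (1973), *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert* (Amsterdam: North-Holland).

[4] Brokate, M., Sprekels, J. (1996), *Hysteresis and Phase Transitions* (New York: Springer), Chapter 2.

[5] Chatziafratis, V., Roughgarden, T., Wang, J. R. (2019), "On the Computational Power of Online Gradient Descent". *Conference on Learning Theory*.

[6] Cole, R., Hertrich, C., Tao, Y., Végh, L. A. (2023), "A First Order Method for Linear Programming Parameterized by Circuit Imbalance". arXiv:2311.01959.

[7] Eckstein, J. (1991), *Alternating Direction Multiplier Decomposition of Convex Programs*. Report TMC-211, Thinking Machines Corporation.

[8] Eckstein, J., Bertsekas, D. P. (1990), *An Alternating Direction Method for Linear Programming*. Working paper 90-063, Harvard Business School.

[9] Fearnley, J., Savani, R. (2015), "The Complexity of the Simplex Method". *ACM Symposium on Theory of Computing*.

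[10] Giselsson, P., Fält, M., Boyd, S. (2016), "Line Search for Averaged Operator Iteration". *IEEE Conference on Decision and Control*.

[11] He, B., Yuan, X. (2012), "Convergence Analysis of Primal-Dual Algorithms for a Saddle-Point Problem: From Contraction Perspective". *SIAM Journal on Imaging Sciences* 5:119-149.

[12] Hinder, O. (2024), "Worst-Case Analysis of Restarted Primal-Dual Hybrid Gradient on Totally Unimodular Linear Programs". *Operations Research Letters*.

[13] Kawamura, A. (2010), "Lipschitz Continuous Ordinary Differential Equations Are Polynomial-Space Complete". *Computational Complexity* 19:305-332.

[14] Liu, T., Lu, H. (2024), "A New Crossover Algorithm for LP Inspired by the Spiral Dynamic of PDHG". Preprint.

[15] Nochetto, R. H., Savaré, G., Verdi, C. (2000), "A Posteriori Error Estimates for Variable Time-Step Discretizations of Nonlinear Evolution Equations". *Communications on Pure and Applied Mathematics* 53:525-589.

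[16] Pock, T., Chambolle, A. (2011), "Diagonal Preconditioning for First Order Primal-Dual Algorithms in Convex Optimization". *International Conference on Computer Vision*.

[17] Poon, C., Liang, J. (2019), "Trajectory of Alternating Direction Method of Multipliers and Adaptive Acceleration". *Advances in Neural Information Processing Systems* 32.

[18] Rachinskii, D. (2016), "On Geometric Conditions for Reduction of the Moreau Sweeping Process to the Prandtl-Ishlinskii Operator". arXiv:1611.07099.

[19] Rockafellar, R. T. (1984), *Network Flows and Monotropic Optimization* (New York: John Wiley).

[20] Stockmeyer, L. J., Meyer, A. R. (1973), "Word Problems Requiring Exponential Time". *ACM Symposium on Theory of Computing*.
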